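# THE KERNEL OF CAUCHY ONE-BIT HASHING FROM THE MEAN VALUE PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-bit hashes of dithered Cauchy projections allow a linear classifier to imitate a Laplacian kernel machine. The guarantee behind this method is a series formula for the expected inner product of two hashes. Its usual proof rests on two separate results, Parseval's theorem and the Fourier transform of the Cauchy density. In this work, we give a short proof that uses neither, and that does not use the stability of the Cauchy distribution. A Cauchy variable is the cotangent of a uniform angle, and the quantizer is the sign of a cotangent. Hence, a hash bit is the boundary value of an explicit harmonic function, and its average is the value of that function at the origin. The formula then follows from the Taylor series of the logarithm.

***Index Terms***— Laplacian Kernel, Random Features, Universal Quantization, Cauchy Distribution, Mean Value Property

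## 1. INTRODUCTION AND RELATED WORK

Random features aim to replace the evaluation of a kernel by an inner product of short random vectors. Quantizing each component to one bit further reduces that inner product to a Hamming distance. Jiménez, Elizalde and Raj [1] built such a hash from Cauchy projections and applied it to acoustic scenes. Their main result, Theorem 1 of [1], writes the expected inner product as a series in the $\ell_1$ distance. They state that the proof uses the stability of the Cauchy distribution. It is given in a separate online appendix, which we have not seen.

Formulas of this kind are usually derived by Fourier analysis. Boufounos [2, Lemma 3.1] treated Gaussian projections by averaging the dither into a triangle wave and applying Parseval's theorem. Boufounos, Rane and Mansour [3] extended the method to general periodic maps. Their examples already include the Cauchy case, stated for the Hamming distance. The simplest version we know is that of Schellekens and Jacques [4, Proposition 3], which expands the quantizer in a Fourier series and applies the characteristic function of the projection to each frequency. This argument is brief because it imports a convergence theorem for Fourier series and the value of that characteristic function.

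In this paper, we prove the full theorem by a single averaging argument that replaces both imports. The ingredients are classical. The square wave as a boundary value of $\operatorname{Im}\log\frac{1+w}{1-w}$ is a textbook identity [5, Chapter 2, Exercise 38], whose real form goes back to Fourier's study of heat in a strip. The use of analytic functions to handle Cauchy variables is also well established [6, 7, 8]. In particular, evaluating a Cauchy expectation at a complex point appears in [8] and [9, Section 5]. Our contribution is to compose the two, so that one Möbius map and one passage to the limit handle the quantizer and all the Cauchy entries together. We are not aware of an earlier derivation of this kernel in this way.

Section 2 states the results and introduces the map. Section 3 contains the proofs, and Section 4 compares them with the Fourier argument. Section 5 concludes.

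## 2. METHODS

In this section we recall the hash of [1] and set up the tools for its analysis. Throughout, $i=\sqrt{-1}$, $\mathbb D$ is the open unit disc, and sums over odd $k$ run over $k=1,3,5,\dots$

### 2.1. The Hash and Its Kernel

**Definition.** For $\gamma>0$, Cauchy($\gamma$) denotes the distribution on $\mathbb R$ with density $\gamma/\big(\pi(x^2+\gamma^2)\big)$.

**Definition.** Draw an $M\times N$ matrix $A$ with Cauchy($\gamma$) entries and a vector $U\in\mathbb R^M$ with entries uniform on $[0,2)$, all independently. The hash of $\mathbf x\in\mathbb R^N$ is

$$H_{A,U}(\mathbf x)=\frac1{\sqrt M}\,h(A\mathbf x+U).$$

Here $h$ acts on each component, with $h(t)=-1$ if $\lfloor t\rfloor$ is even and $h(t)=1$ if $\lfloor t\rfloor$ is odd.

**Theorem 1** ([1, Theorem 1])**.** Let $\mathbf x_1,\mathbf x_2\in\mathbb R^N$ be arbitrary, and put $s=\gamma\|\mathbf x_1-\mathbf x_2\|_1$. Then

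$$\kappa:=\mathbb E\,\big\langle H_{A,U}(\mathbf x_1),H_{A,U}(\mathbf x_2)\big\rangle=\frac8{\pi^2}\sum_{k\text{ odd}}\frac{e^{-\pi ks}}{k^2}.\tag{1}$$

The next statement relates $\kappa$ to the Laplacian kernel $e^{-\pi s}$.

**Proposition 1** ([1, Proposition 1])**.** In the same setting, $\ \frac8{\pi^2}e^{-\pi s}\le\kappa\le e^{-\pi s}$.

### 2.2. One Map for the Projection and the Quantizer

The proof is built on the map $m(w)=\dfrac{1+w}{1-w}$. Direct computation gives

$$m(0)=1,\qquad \operatorname{Re}m(w)=\frac{1-|w|^2}{|1-w|^2}>0\ \ (w\in\mathbb D),\qquad m(e^{i\theta})=i\cot\frac\theta2\ \ (\theta\notin2\pi\mathbb Z).\tag{2}$$

**Definition.** For $w\in\mathbb D$, using the principal logarithm, let

$$g(w)=-\frac2\pi\operatorname{Im}\log m(w)=-\frac4\pi\sum_{k\text{ odd}}\frac{\operatorname{Im}(w^k)}{k}.\tag{3}$$

The second expression comes from the Taylor series of $\log(1+w)-\log(1-w)$.

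Since $m(w)$ lies in the right half-plane, $|g|<1$. Suppose now that $w\to e^{i\pi t}$ within $\mathbb D$, where $t$ is not an integer. Then $m(w)$ tends to $i\cot(\pi t/2)$, whose argument is $\pi/2$ when $\lfloor t\rfloor$ is even and $-\pi/2$ when it is odd. Therefore

$$g(w)\to h(t)\qquad\text{as }w\to e^{i\pi t},\quad t\in\mathbb R\setminus\mathbb Z.\tag{4}$$

Finally, we recall the *mean value property*. If $F$ is holomorphic on $\mathbb D$, $0<\rho<1$ and $\theta$ is uniform on $(0,2\pi)$, then

$$\mathbb E\,F(\rho e^{i\theta})=F(0),$$

and so the same holds for $\operatorname{Im}F$. Indeed, the Taylor series of $F$ converges uniformly on the circle of radius $\rho$, and each nonconstant term has mean zero.

## 3. PROOFS OF THE RESULTS

### 3.1. Proof of Theorem 1

*Step 1: Write the randomness in terms of angles.* Let $\mathbf a$ be the first row of $A$, and put

$$V=(\langle\mathbf a,\mathbf x_2\rangle+U_1)\bmod 2,\qquad Z=\langle\mathbf a,\mathbf x_1-\mathbf x_2\rangle.$$

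Given $\mathbf a$, the variable $V$ is uniform on $[0,2)$, so it is independent of $Z$. The $M$ rows contribute equally and $h$ has period 2. Hence

$$\kappa=\mathbb E\big[h(V)\,h(V+Z)\big].$$

Let $s_j=\gamma\,|(\mathbf x_1-\mathbf x_2)_j|$, so that $\sum_j s_j=s$. If $\theta$ is uniform on $(0,2\pi)$, then $-\cot(\theta/2)$ has distribution function $\frac12+\frac1\pi\arctan x$, which is that of Cauchy(1). Since this distribution is symmetric, we may take

$$Z=-\sum_{j=1}^N s_j\cot\frac{\theta_j}2,\qquad\text{that is,}\qquad iZ=-\sum_{j=1}^N s_j\,m(e^{i\theta_j}),\tag{5}$$

where the $\theta_j$ are uniform on $(0,2\pi)$ and independent of each other and of $V$.

*Step 2: Average over the angles.* For $0<\rho<1$, define

$$W_\rho=\rho\,\exp\Big(i\pi V-\pi\sum_{j=1}^N s_j\,m(\zeta_j)\Big),\qquad \zeta_j=\rho e^{i\theta_j}.$$

By (2), this expression lies in $\mathbb D$ for every choice of $\zeta_1,\dots,\zeta_N\in\mathbb D$. Thus, for fixed $V$, the bounded quantity $g(W_\rho)$ is the imaginary part of a function that is holomorphic in each $\zeta_j\in\mathbb D$. By the mean value property, averaging over $\theta_j$ replaces $\zeta_j$ by $0$. Doing this for $j=1,\dots,N$ and using $m(0)=1$, we obtain

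$$\mathbb E\big[g(W_\rho)\mid V\big]=g\big(\rho\,e^{i\pi V-\pi s}\big)=-\frac4\pi\sum_{k\text{ odd}}\frac{\rho^ke^{-\pi ks}}{k}\sin(\pi kV).\tag{6}$$

*Step 3: Average over the dither.* For odd $k$,

$$\mathbb E\big[h(V)\sin(\pi kV)\big]=-\int_0^1\sin(\pi kv)\,dv=-\frac2{\pi k}.$$

The series in (6) is dominated by $\sum_k\rho^k$, so we may multiply by $h(V)$ and average term by term:

$$\mathbb E\big[h(V)\,g(W_\rho)\big]=\frac8{\pi^2}\sum_{k\text{ odd}}\frac{\rho^ke^{-\pi ks}}{k^2}.\tag{7}$$

Let $\rho\uparrow1$. By (5), $W_\rho\to e^{i\pi(V+Z)}$. Almost surely $V+Z$ is not an integer, because $V$ is uniform and independent of $Z$. So $g(W_\rho)\to h(V+Z)$ almost surely, by (4). The left side of (7) therefore tends to $\kappa$ by bounded convergence, and the right side increases to the series in (1). ∎

### 3.2. Proof of Proposition 1

The proof above includes the case $\mathbf x_1=\mathbf x_2$, where $\kappa=1$ and $s=0$. It therefore shows that the weights $8/(\pi^2k^2)$, for odd $k$, add up to 1, without assuming Euler's evaluation of this sum. The upper bound now follows from $e^{-\pi ks}\le e^{-\pi s}$. The lower bound is the term $k=1$ of (1). ∎

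## 4. DISCUSSION

We compare our proof with the shortest form of the Fourier argument [3, 4]. That argument starts from the same reduction $\kappa=\mathbb E[h(V)h(V+Z)]$. It then combines independence with two identities, valid for all real $t$:

$$\mathbb E\big[h(V)h(V+t)\big]=\frac8{\pi^2}\sum_{k\text{ odd}}\frac{\cos(\pi kt)}{k^2},\tag{8}$$

$$\mathbb E\,e^{itC}=e^{-|t|},\qquad C\sim\text{Cauchy}(1).\tag{9}$$

If both are taken for granted, only a couple of lines remain, and our proof is not shorter than those lines. However, (8) and (9) hold all the analytic content of Theorem 1, since each can be recovered from it at once:

- At $s=0$, Theorem 1 says that Bessel's inequality for $h$ is an equality. So the Fourier series of $h$ converges to $h$ in mean square, which gives (8).
- Put $D(s)=\mathbb E\cos(\pi sC)-e^{-\pi s}$. Theorem 1 with $N=1$, together with (8), gives $\sum_{k\text{ odd}}D(ks)/k^2=0$ for all $s\ge0$. Hence $\sup|D|\le(\pi^2/8-1)\sup|D|$. Since $D$ is bounded and $\pi^2/8-1<1$, we get $D=0$, which is (9) by symmetry.

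The comparison should therefore include the proofs of (8) and (9). Table 1 lists what each route then requires.

| Task | Fourier proof | This proof |
|---|---|---|
| Represent the quantizer | Completeness of the trigonometric system, or another convergence argument for its Fourier series | A nonzero imaginary number has argument $\pm\pi/2$ |
| Average over a Cauchy entry | Residues with an estimate on a large arc, or the Fourier inversion theorem | Evaluate at the center of the disc |
| Obtain the $\ell_1$ norm | A product of characteristic functions, or stability | The same evaluation, since $m(0)=1$ |

**Table 1.** Ingredients of the two proofs. Both also use the reduction to one row and one elementary trigonometric integral.

The two routes are related. Used alone, (3) and (4) give the Abel sum of the Fourier series of $h$, and the mean value property can be used to prove (9). The saving comes from composing the maps before averaging. The whole Cauchy average is then the first equality in (6), and it is computed before any series is expanded. Neither (8) nor (9) has to be established. The single limit $\rho\uparrow1$ deals with the jumps of $h$, the heavy tails of $A$ and the case $s=0$.

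The price is generality. The Fourier argument covers other periodic maps and other projection distributions, including the Gaussian, whereas ours is specific to Cauchy projections.

## 5. CONCLUSIONS

We have proved the kernel formula of [1] for all $M$, $N$, $\gamma$ and all pairs of inputs, and deduced its comparison with the Laplacian kernel. One Möbius map generates both the Cauchy entries and the one-bit quantizer. As a result, the proof needs only the mean value property on a circle, the logarithmic series inside its disc of convergence, and one passage to the limit.
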